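\pdfoutput=1
\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true]{hyperref}
\usepackage{thm-restate}
\usepackage[capitalize,nameinlink]{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pa}{\texttt{Pa}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\numax}{\overline{\nu}^{\max}}
\newcommand{\lmax}{\lambda^{\max}}

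\title{Tight Bounds for Causal Discovery under Off-Target Interventions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observational data determine a causal graph only up to Markov equivalence, and the experiments used to orient the remaining edges often act on unintended variables.
Choo, Shiragur and Uhler modelled this by letting each action intervene on a random set of vertices.
On $n$ vertices, their search algorithm has expected cost $\cO(\log^4 n)$ times the largest verification cost in the equivalence class.
We give a polynomial time algorithm with ratio $\cO(\log n)$ under the same assumptions, which is optimal up to a constant factor.
The guarantee also holds with high probability and against a smaller, fractional benchmark.
As a special case, it improves the ratio for on-target interventions with vertex costs from $\cO(\log^2 n)$ to $\cO(\log n)$.
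The key step uses spectral sparsification to show that, fractionally, cutting every edge of a clique costs at most a constant times as much as cutting its most expensive Hamiltonian path.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Causal relationships among variables are commonly described by a directed acyclic graph (DAG).
Observation identifies only the Markov equivalence class of this DAG \cite{VP90}, and interventions are used to single out the true member of the class.
Since experiments are expensive, a long line of work seeks to minimize their cost, either by fixing them in advance \cite{EGS05} or by choosing them adaptively \cite{SKDV15,GKS19,SMG20,CSB22,CS23}.

Most of this work assumes that an experiment affects exactly the chosen variables.
That assumption can fail, for instance in gene editing \cite{FFK13} and in psychology \cite{Ero20}.
Choo, Shiragur and Uhler \cite{CSU24} introduced a stochastic model of such \emph{off-target} interventions.
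They determined the approximability of verifying a given DAG in this model.
For finding an unknown DAG they proved a competitive ratio of $\cO(\log^4 n)$, whereas the known lower bound is $\Omega(\log n)$.
This paper closes the gap.

\subsection{The off-target intervention model}

There is a fixed but unknown causal DAG $G^* = (V,E)$ on $n \geq 2$ vertices, and there are $k$ actions $A_1, \ldots, A_k$.
Each execution of $A_i$ costs $w_i \geq 0$ and intervenes on a set $S \subseteq V$ drawn from a distribution $\cD_i$, independently of the past.
The distributions are arbitrary, and actions may be repeated.

\textbf{Algorithmic assumptions.}
We adopt the four assumptions of \cite{CSU24} and add none.
\begin{enumerate}
\item For each action $A_i$ and edge $uv$, we know the \emph{cutting probability} $c_i(uv) = \Pr_{S \sim \cD_i}[\,|S \cap \{u,v\}| = 1\,]$.
\item Each execution reveals the set $S$ that was drawn.
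\item The essential graph of $G^*$ is part of the input.
\item An intervention on $S$ reveals the direction of every edge with exactly one endpoint in $S$.
\end{enumerate}
As in \cite{CS23,CSU24}, the benchmark is $\numax(G^*)$, the largest optimal verification cost of a DAG that is Markov equivalent to $G^*$.

\subsection{Our contributions}

\begin{enumerate}
\item We give a polynomial time search algorithm with expected cost $\cO(\numax(G^*) \cdot \log n)$. This matches the known lower bound, so the optimal competitive ratio is $\Theta(\log n)$.
\item The same bound holds with high probability, for which \cite{CSU24} lose a further logarithmic factor. It also holds with $\numax(G^*)$ replaced by its linear programming relaxation, which can be smaller by a factor $\Theta(\log n)$.
\item We improve the bounds of \cite{CS23} for on-target interventions with vertex costs, for both atomic and bounded size interventions.
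\end{enumerate}
\cref{tab:compare} compares these results with the best earlier bounds that we know of.

\begin{table}[htb]
\centering
\small
\begin{tabular}{lll}
\toprule
Setting & Earlier ratio & This paper\\
\midrule
Off-target, in expectation & $\cO(\log^4 n)$ \cite{CSU24} & $\cO(\log n)$\\
Off-target, with high probability & $\cO(\log^5 n)$ \cite{CSU24} & $\cO(\log n)$\\
Vertex costs, atomic, deterministic & $\cO(\log^2 n)$ \cite{CS23} & $\cO(\log n)$\\
Vertex costs, size $\leq b$, deterministic & $\cO(\log n \cdot (\log n + \log b))$ \cite{CS23} & $\cO(\log n \cdot \log (b+1))$\\
Vertex costs, size $\leq b$, randomized & $\cO(\log n \cdot (\log n + \log b))$ \cite{CS23} & $\cO(\log n)$\\
\bottomrule
\end{tabular}
\caption{Competitive ratios against the largest verification cost in the equivalence class.}
\label{tab:compare}
\end{table}

\textbf{Outline of paper.}
\cref{sec:prelims} collects definitions and earlier results, and \cref{sec:results} states our theorems.
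\cref{sec:verification} bounds the fractional cost of the edge sets that we try to cut.
\cref{sec:search} presents the search algorithm, \cref{sec:on-target} applies it to on-target interventions, and \cref{sec:conclusion} lists open questions.
The appendices contain the remaining proofs.

\section{Preliminaries and related work}
\label{sec:prelims}

We write $uv$ for an edge regardless of its direction, $u \to v$ for an arc, and $N(v)$ and $\Pa(v)$ for the neighbors and parents of $v$.
Every vertex counts as its own ancestor and descendant.
We identify an induced subgraph with its vertex set, so $|H|$ is the number of vertices of $H$, and $E(H)$ is its edge set.
A \emph{star forest} is an edge set whose connected components are stars.

A \emph{v-structure} is a triple $u \to v \gets w$ with $u$ and $w$ nonadjacent.
The Markov equivalence class $[G]$ of a DAG $G$ consists of the DAGs with the same underlying undirected graph and the same v-structures \cite{VP90}.
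A set $S$ \emph{cuts} the edge $uv$ if $|S \cap \{u,v\}| = 1$.
For a family $\cI \subseteq 2^V$ of interventions, consider the DAGs in $[G]$ that agree with $G$ on every edge cut by a member of $\cI$.
The \emph{interventional essential graph} $\cE_\cI(G)$ orients the edges on which all these DAGs agree and leaves the others undirected.
The \emph{essential graph} $\cE(G)$ is the case of no interventions.
One can compute $\cE_\cI(G)$ in polynomial time from $\cE(G)$ and the directions of the cut edges \cite{Mee95}.
Its \emph{chain components} are the connected components formed by its undirected edges.
They partition $V$, and further interventions refine this partition.

\begin{theorem}[Proposition 16 and Theorem 18 of \cite{HB12}]
\label{thm:HB}
Every interventional essential graph $\cE_\cI(G^*)$ has the following properties.
\begin{enumerate}[(i)]
\item It is a chain graph: its chain components can be linearly ordered so that every arc points to a strictly later component.
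\item Its chain components are chordal, and it has no induced subgraph $a \to b - c$.
\item Orienting each chain component acyclically and without v-structures produces a DAG in $[G^*]$.
\end{enumerate}
\end{theorem}

In particular, the endpoints of a cut edge lie in different chain components.
We also use the following standard consequences, proved in \cref{sec:app-prelims}.

\begin{restatable}{lemma}{basicfacts}
\label{lem:basic}
Let $H$ be a chain component of $\cE_\cI(G^*)$.
\begin{enumerate}[(a)]
\item A directed path of $G^*$ that starts and ends in $H$ lies entirely in $H$.
\item A vertex outside $H$ that is a parent of one vertex of $H$ is a parent of every vertex of $H$.
\item $G^*[H]$ has no v-structure.
\end{enumerate}
\end{restatable}

A \emph{$1/2$-clique separator} of a graph $H$ is a clique $K$ such that every connected component of $H - K$ has at most $|H|/2$ vertices.

\begin{theorem}[\cite{GRE84}]
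\label{thm:separator}
Every connected chordal graph has a $1/2$-clique separator, and one can be found in polynomial time.
\end{theorem}

A family $\cI$ \emph{verifies} $G$ if $\cE_\cI(G) = G$.
The \emph{verification cost} $\overline{\nu}(G)$ is the least expected cost of an adaptive policy that knows $G$ and executes actions until $G$ is verified.
We set $\numax(G^*) = \max_{G \in [G^*]} \overline{\nu}(G)$.
Every search algorithm pays at least this much in expectation on some DAG of the class.
An arc $u \to v$ is \emph{covered} if $\Pa(v) = \Pa(u) \cup \{u\}$, and $C(G)$ denotes the set of covered edges of $G$.

\begin{theorem}[Theorem 9 of \cite{CSB22}]
\label{thm:covered}
If $\cI$ verifies $G$, then every edge of $C(G)$ is cut by a member of $\cI$.
\end{theorem}

For $T \subseteq E$, the \emph{fractional cutting cost} $\lambda(T)$ is the value of the linear program used in \cite{GV06,CSU24}:
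\begin{equation}
\label{eq:VLP}
\tag{VLP}
\lambda(T) = \min \Big\{ \sum_{i=1}^k w_i x_i \;:\; x \geq 0, \ \sum_{i=1}^k c_i(e)\, x_i \geq 1 \text{ for all } e \in T \Big\}.
\end{equation}
The value is $\infty$ if the program is infeasible, and it is monotone in $T$.
Call $y \in \mathbb{R}_{\geq 0}^T$ a \emph{packing} on $T$ if $\sum_{e \in T} y_e\, c_i(e) \leq w_i$ for every $i$, and write $y(T) = \sum_{e \in T} y_e$.
By linear programming duality,
\begin{equation}
\label{eq:dual}
\lambda(T) = \sup \{ y(T) : y \text{ is a packing on } T \}.
\end{equation}

\begin{theorem}[Theorem 1 of \cite{GV06}, as applied in \cite{CSU24}]
\label{thm:LP}
Every DAG $G \in [G^*]$ satisfies $\lambda(C(G)) \leq \overline{\nu}(G)$.
\end{theorem}

Indeed, if a verifying policy executes $A_i$ an expected $x_i$ times, then it cuts $e$ an expected $\sum_i c_i(e) x_i$ times.
For $e \in C(G)$ this number is at least $1$ by \cref{thm:covered}.

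\textbf{Earlier search algorithms.}
For atomic interventions of unit cost, \cite{CSB22} use clique separators to obtain ratio $\cO(\log n)$ against $\overline{\nu}(G^*)$.
With vertex costs \cite{CS23} or off-target actions \cite{CSU24}, every algorithm has ratio $\Omega(n)$ against $\overline{\nu}(G^*)$, which is why those papers compare with $\numax(G^*)$.
We take two ideas from them.
One is to treat a clique separator first, and then cliques in the neighborhood of a single leftover vertex.
The other is to bound costs by choosing a DAG of the class in which prescribed edges are covered.
Shiragur, Zhang and Uhler \cite{SZU23} show that atomic interventions on at most two consecutive vertices of a clique separator halve a chain component.
Our \cref{lem:three-edges} adapts their median argument to cut edges.

\textbf{Spectral sparsification.}
Our analysis uses the theorem behind the solution of the Kadison--Singer problem.

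\begin{theorem}[Theorem 1.4 of \cite{MSS15}]
\label{thm:MSS}
Let $\eta > 0$, and let $\xi_1, \ldots, \xi_m$ be independent, finitely supported random vectors in $\mathbb{R}^d$ with $\sum_j \E\, \xi_j \xi_j^\top = I$ and $\E \|\xi_j\|^2 \leq \eta$ for all $j$.
Then $\| \sum_j \xi_j \xi_j^\top \| \leq (1 + \sqrt{\eta})^2$ with positive probability.
\end{theorem}

Graphs have spectral sparsifiers of linear size \cite{BSS12}, and \cref{thm:MSS} yields spectrally thin trees when effective resistances are small \cite{HO14}.
Closest to our use is the result of Chu, Cohen, Pachocki and Peng \cite{CCPP18} that every graph is spectrally similar to a union of a constant number of forests.
Together with \eqref{eq:dual}, their result gives \cref{lem:star-forest} up to the value of the constant.
We need only a one-sided estimate, and we derive it directly from \cref{thm:MSS}.

\section{Results}
\label{sec:results}

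\begin{problem}[Off-target search]
Given $\cE(G^*)$, the costs $w_i$ and the cutting probabilities $c_i(e)$, execute actions adaptively until the realized interventions $\cI$ satisfy $\cE_\cI(G^*) = G^*$, at the smallest possible total cost.
\end{problem}

We measure performance against the fractional benchmark
\[
\lmax(G^*) = \max_{G \in [G^*]} \lambda(C(G)).
\]
By \cref{thm:LP}, $\lmax(G^*) \leq \numax(G^*)$.
We assume throughout that $\lmax(G^*)$ is finite, since otherwise some DAG of the class can never be identified.

\textbf{Fractional verification.}
Our first result identifies two kinds of edge sets whose fractional cost is within a constant factor of the benchmark.

\begin{definition}[Branches and fans]
Let $u$ be a vertex of a chain component $H$.
The \emph{branches} of $H$ at $u$ are the connected components of $H - u$.
A \emph{fan} in $H$ with center $u$ consists of one possibly empty clique $Z_B \subseteq B \cap N(u)$ for each branch $B$.
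Its \emph{spokes} are the edges $uz$ with $z \in \bigcup_B Z_B$.
\end{definition}

\begin{restatable}{theorem}{cheapsets}
\label{thm:cheap}
Fix any interventional essential graph $\cE_\cI(G^*)$.
\begin{enumerate}[(a)]
\item If $T$ consists of all edges of some cliques, at most one in each chain component, then $\lambda(T) \leq 24\, \lmax(G^*)$.
\item If $T$ consists of all spokes of some fans, at most one in each chain component, then $\lambda(T) \leq 2\, \lmax(G^*)$.
\end{enumerate}
\end{restatable}

\textbf{Off-target search.}
The next theorem is our main result.
A \emph{round} is a batch of actions chosen before any of their outcomes is seen.
Running times exclude the execution of the actions themselves.

\begin{restatable}{theorem}{mainthm}
\label{thm:main}
\cref{alg:search}, with \cref{alg:sample} as its subroutine, recovers $G^*$ with probability one, in expected polynomial time and at expected cost at most
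\[
78\,(7 \ln n + 3) \cdot \lmax(G^*) \;\in\; \cO(\numax(G^*) \cdot \log n).
\]
For every $\delta \in (0,1)$, with probability at least $1 - \delta$ it uses $\cO(\log(n/\delta))$ rounds and pays $\cO(\lmax(G^*) \cdot \log(n/\delta))$.
\end{restatable}

Known examples show that the factor $\log n$ is necessary; see \cref{sec:lower}.
We have not optimized the constants.

Of the four logarithmic factors in \cite{CSU24}, only the depth of the separator recursion remains.
The other three disappear for separate reasons.
\begin{enumerate}
\item We do not guess the order of a clique, because \cref{thm:cheap}(a) lets us target all its edges at once.
\item We do not wait until all targeted edges are cut. It suffices to cut each with constant probability (\cref{lem:three-edges,lem:progress}).
\item We need no inner recursion around the leftover vertex, because one suitably chosen fan halves its component (\cref{lem:rooted,lem:spoke}).
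\end{enumerate}

\textbf{On-target search.}
In the model of \cite{CS23}, any set $S$ of at most $b$ vertices can be intervened on exactly, at cost $\beta + \sum_{v \in S} \gamma_v$, where $\beta, \gamma_v \geq 0$.
Let $\OPT_b$ be the largest verification cost of a DAG in $[G^*]$ in this model.

\begin{restatable}{theorem}{ontarget}
\label{thm:on-target}
For every $b \geq 1$, a deterministic polynomial time algorithm recovers $G^*$ at cost $\cO(\OPT_b \cdot \log n \cdot \log(b+1))$.
A randomized algorithm does so in expected polynomial time at expected cost $\cO(\OPT_b \cdot \log n)$.
\end{restatable}

\textbf{Remark about the two benchmarks.}
Let $G^*$ consist of $d = n/2$ disjoint edges, and let the only action have unit cost and intervene on a uniformly random vertex.
Then $\lmax(G^*) = d$, while $\numax(G^*) = \Theta(d \log d)$ by the coupon collector bound.
On instances with such a gap, our algorithm is within a constant factor of $\numax(G^*)$.

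\section{Fractional verification}
\label{sec:verification}

This section proves \cref{thm:cheap}.
Working with packings, we pass from an arbitrary edge set to stars, and then from stars to paths.
The resulting paths consist of covered edges of a single DAG in $[G^*]$.
These steps are used only in the analysis, so they need not be efficient.

\begin{lemma}
\label{lem:star-forest}
Every $T \subseteq E$ contains a star forest $F$ with $\lambda(T) \leq 12\, \lambda(F)$.
\end{lemma}

\begin{proof}
There are finitely many star forests.
By \eqref{eq:dual}, it is therefore enough to turn any nonzero packing $y$ on $T$ into a packing of value at least $y(T)/12$ on some star forest in $T$.
Discarding edges, we may assume that $y_e > 0$ for all $e \in T$.

\emph{Step 1: sharing each edge between its endpoints.}
For $e = uv$, let $\chi_e = \mathbf{1}_u - \mathbf{1}_v \in \mathbb{R}^V$, with either sign.
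Let $M = \sum_{e \in T} y_e \chi_e \chi_e^\top$.
We work in the span of the vectors $\chi_e$, on which $M$ is invertible, and put
\[
a_e = \sqrt{y_e}\, M^{-1/2} \chi_e, \qquad \ell_e = \|a_e\|^2 > 0 .
\]
Then $\sum_{e \in T} a_e a_e^\top = I$.
For $T' \subseteq T$, let $V(T')$ be the set of endpoints of its edges.
The matrix $\sum_{e \in T'} a_e a_e^\top$ has eigenvalues in $[0,1]$ and rank at most $|V(T')|$.
Taking its trace gives $\sum_{e \in T'} \ell_e \leq |V(T')|$.
This is Hall's condition for sending a load $\ell_e$ from each edge to its endpoints when every vertex has capacity $1$.
By the max-flow min-cut theorem, there are numbers $\theta_{v,e} \geq 0$, for $v \in e$, with
\[
\sum_{v \in e} \theta_{v,e} = 1 \quad \text{for all } e \in T,
\qquad
\sum_{e \ni v} \theta_{v,e}\, \ell_e \leq 1 \quad \text{for all } v \in V .
\]

\emph{Step 2: one edge per vertex.}
Let $Y_v = \sum_{e \ni v} \theta_{v,e}\, y_e$ and $V_+ = \{v : Y_v > 0\}$, so that $\sum_{v \in V_+} Y_v = y(T)$.
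Let each $v \in V_+$ independently choose an incident edge $e_v$, taking $e$ with probability $\theta_{v,e}\, y_e / Y_v$.
The vectors $\xi_v = \sqrt{Y_v}\, M^{-1/2} \chi_{e_v}$ satisfy
\[
\sum_{v \in V_+} \E\, \xi_v \xi_v^\top = \sum_{v} \sum_{e \ni v} \theta_{v,e}\, a_e a_e^\top = I,
\qquad
\E \|\xi_v\|^2 = \sum_{e \ni v} \theta_{v,e}\, \ell_e \leq 1 .
\]
By \cref{thm:MSS} with $\eta = 1$, some outcome has $\sum_v \xi_v \xi_v^\top \preceq 4I$, that is, $\sum_v Y_v \chi_{e_v} \chi_{e_v}^\top \preceq 4M$.
Fix this outcome.
The last inequality holds on all of $\mathbb{R}^V$, since both sides vanish on the orthogonal complement of the span.
The number $(\chi_e^\top \mathbf{1}_S)^2$ equals $1$ if $S$ cuts $e$ and $0$ otherwise.
Evaluating both quadratic forms at $\mathbf{1}_S$ and averaging over $S \sim \cD_i$ gives
\begin{equation}
\label{eq:thin}
\sum_{v \in V_+} Y_v\, c_i(e_v) \;\leq\; 4 \sum_{e \in T} y_e\, c_i(e) \;\leq\; 4 w_i \qquad \text{for every } i .
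\end{equation}

\emph{Step 3: extracting a star forest.}
Each edge $e_v$ was chosen by one of its endpoints, so any $r$ vertices span at most $r$ chosen edges.
Every subgraph of the graph of chosen edges thus has a vertex of degree at most $2$, and the graph has a proper $3$-coloring.
For some color, the set $U$ of vertices of $V_+$ with that color has $\sum_{v \in U} Y_v \geq y(T)/3$.
Let $F = \{e_v : v \in U\}$.
For $v \in U$, the only endpoint of $e_v$ in $U$ is $v$.
Hence these edges are distinct and each has an endpoint of degree one in $F$, so $F$ is a star forest.
By \eqref{eq:thin}, the weights $y'_{e_v} = Y_v/4$ form a packing on $F$, and its value is at least $y(T)/12$.
\end{proof}

Call $(u,Z)$ a \emph{pointed clique} if $u \notin Z$ and $Z \cup \{u\}$ is a clique.
Its spokes are the edges $uz$ with $z \in Z$.
A \emph{straightening} of a family of pointed cliques is an edge set obtained by ordering each $Z$ as $z_1, \ldots, z_p$ and taking the edges of the paths $u, z_1, \ldots, z_p$.
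We regard a fan as the family of pointed cliques $(u, Z_B)$.
The next proof sorts a clique by weight, as \cite{CS23} do for vertex costs.

\begin{lemma}
\label{lem:straighten}
Let $F$ be the set of spokes of a family of pairwise edge-disjoint pointed cliques.
Then $\lambda(F) \leq 2\, \lambda(P)$ for some straightening $P$ of the family.
\end{lemma}

\begin{proof}
Let $y$ be a packing on $F$.
For each $(u,Z)$ in the family, order $Z$ so that the numbers $y_j = y_{uz_j}$ satisfy $y_1 \geq \cdots \geq y_p$.
Put $z_0 = u$ and $c_i(uz_0) = 0$.
A set that cuts $z_{j-1}z_j$ separates $u$ from one of these two vertices, so $c_i(z_{j-1}z_j) \leq c_i(uz_{j-1}) + c_i(uz_j)$.
Because the $y_j$ are nonincreasing,
\[
\sum_{j=1}^p \frac{y_j}{2}\, c_i(z_{j-1}z_j)
\;\leq\; \sum_{j=2}^{p} \frac{y_{j-1}}{2}\, c_i(uz_{j-1}) + \sum_{j=1}^p \frac{y_j}{2}\, c_i(uz_j)
\;\leq\; \sum_{j=1}^p y_j\, c_i(uz_j).
\]
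Summing over the family shows that the weights $y'_{z_{j-1}z_j} = y_j/2$ form a packing of value $y(F)/2$ on a straightening.
There are finitely many straightenings, so \eqref{eq:dual} gives the claim.
\end{proof}

The following construction is essentially the one used in \cite{CS23,CSU24}.
A proof is included in \cref{sec:app-prelims}.

\begin{restatable}{lemma}{realize}
\label{lem:realize}
Choose at most one fan in each chain component of $\cE_\cI(G^*)$, and let $P$ be any straightening of these fans.
Then $P \subseteq C(G)$ for some $G \in [G^*]$.
In particular, $\lambda(P) \leq \lmax(G^*)$.
\end{restatable}

\cheapsets*

\begin{proof}
The pointed cliques of the fans in (b) are pairwise edge-disjoint, so (b) follows from \cref{lem:straighten,lem:realize}.

For (a), take the star forest $F \subseteq T$ from \cref{lem:star-forest}.
Each of its stars lies in one of the given cliques, so its center and leaves form a pointed clique.
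\cref{lem:straighten} gives a straightening $P$ with $\lambda(T) \leq 12\, \lambda(F) \leq 24\, \lambda(P)$.
The set $P$ consists of vertex-disjoint paths, each inside one of the given cliques.
We can therefore extend it to a set $P'$ consisting of one Hamiltonian path of each clique.

Such a path $u, z_1, \ldots, z_p$ is a straightening of a fan with center $u$.
Indeed, the clique $\{z_1, \ldots, z_p\}$ lies in a single branch at $u$, and we use the empty clique in all other branches.
By \cref{lem:realize}, $\lambda(P) \leq \lambda(P') \leq \lmax(G^*)$.
\end{proof}

To turn fractional solutions into actions, we use the randomized rounding of \cite{GV06,CSU24} with three changes.
We scale by a constant instead of a logarithm, we make only one pass, and we skip the pass if it would be too expensive.

\begin{algorithm}[htb]
\caption{\textsc{SampleViaLP}.}
\label{alg:sample}
\begin{algorithmic}[1]
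\Statex \textbf{Input}: Target edges $T \subseteq E$ with $\lambda(T) < \infty$, action costs, cutting probabilities.
\Statex \textbf{Output}: One round of actions.
\State Compute an optimal solution $x$ of \eqref{eq:VLP}.
\State Independently for each $i$, round $3x_i$ to $m_i \in \{\lfloor 3x_i \rfloor, \lfloor 3x_i \rfloor + 1\}$ so that $\E\, m_i = 3x_i$.
\If{$\sum_i w_i m_i \leq 48\, \lambda(T)$}
  \State Execute each action $A_i$ exactly $m_i$ times.
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:sample}
\textsc{SampleViaLP} pays at most $3\lambda(T)$ in expectation and never more than $48\lambda(T)$.
It cuts each $e \in T$ with probability at least $7/8$.
\end{lemma}

\begin{proof}
The cost bounds follow from $\E \sum_i w_i m_i = 3\lambda(T)$ and the test on Line 3.
By Markov's inequality the test fails with probability at most $1/16$, and it never fails if $\lambda(T) = 0$.
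Let $f_i = 3x_i - \lfloor 3x_i \rfloor$.
Without the test, $e$ would be left uncut with probability
\[
\prod_{i=1}^k (1 - c_i(e))^{\lfloor 3x_i \rfloor} \big(1 - f_i\, c_i(e)\big)
\;\leq\; \exp\Big( -3 \sum_{i=1}^k c_i(e)\, x_i \Big) \;\leq\; \exp(-3).
\]
The claim follows because $\exp(-3) + 1/16 < 1/8$.
\end{proof}

\section{Search}
\label{sec:search}

We first recall why a logarithmic ratio is the best possible, and then give an algorithm that attains it.

\subsection{Why is one logarithm necessary?}
\label{sec:lower}

Both of the following obstructions are known.

The first is information-theoretic; see, e.g., \cite{CSB22}.
Let $\cE(G^*)$ be an undirected path, with one unit cost on-target action for each vertex.
The class contains $n$ DAGs, one for each choice of root.
Intervening on the root verifies the DAG, so $\numax(G^*) = 1$.
An intervention on $v$ reveals only whether the root lies to the left of $v$, at $v$, or to its right.
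Once its random choices are fixed, a search algorithm is thus a ternary decision tree with a different leaf for each root.
These leaves have average depth at least $\log_3 n$.
Hence every algorithm pays at least $\numax(G^*) \cdot \log_3 n$ in expectation for some root.

The second is computational and uses the reduction in \cite{CSU24}.
Given a set cover instance, create one isolated edge per element.
For each set, create an action that intervenes on one endpoint of the edge of each of its elements.
Whatever $G^*$ is, a collection of actions recovers it exactly when the corresponding sets form a cover.
By the hardness of approximating set cover \cite{DS14}, no efficient randomized algorithm has ratio $o(\log n)$ even against the optimal \emph{search} policy, unless $\mathrm{NP} = \mathrm{RP}$.

\subsection{A search algorithm with logarithmic approximation to \texorpdfstring{$\numax(G^*)$}{the benchmark}}

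Our algorithm uses its subroutine only through the following property.

\begin{definition}[$\eps$-cutter]
An \emph{$\eps$-cutter} is a procedure that receives $T \subseteq E$ and performs interventions such that, conditioned on everything before the call, each edge of $T$ is left uncut with probability at most $\eps$.
\end{definition}

No independence between edges is required.
By \cref{lem:sample}, \textsc{SampleViaLP} is a $1/8$-cutter on inputs with $\lambda(T) < \infty$.

\cref{alg:search} proceeds in \emph{phases}, one for each iteration of its while loop.
A phase calls the cutter twice, and each call serves all chain components at once.

\begin{algorithm}[htb]
\caption{\textsc{CliqueFanSearch}.}
\label{alg:search}
\begin{algorithmic}[1]
\Statex \textbf{Input}: Essential graph $\cE(G^*)$ and a cutter.
\Statex \textbf{Output}: The DAG $G^*$.
\While{some edge is unoriented}
  \State Let $\mathcal{H}$ be the set of current chain components with at least two vertices.
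  \State Find a $1/2$-clique separator $K_H$ of each $H \in \mathcal{H}$.
  \State Call the cutter on $T_1 = \bigcup_{H \in \mathcal{H}} E(K_H)$ and update the interventional essential graph.
  \State $T_2 \gets \emptyset$.
  \For{$H \in \mathcal{H}$}
    \If{$H$ now contains a chain component $L$ with $|L| > |H|/2$ and $L \cap K_H$ a single vertex $u$}
      \For{each branch $B$ of $L$ at $u$}
        \State Obtain $Z_B$ by applying \cref{lem:rooted} to $L[B \cup \{u\}]$ and $u$.
        \State Add the edges $uz$, $z \in Z_B$, to $T_2$.
      \EndFor
    \EndIf
  \EndFor
  \State Call the cutter on $T_2$ and update the interventional essential graph.
\EndWhile
\end{algorithmic}
\end{algorithm}

The first call may miss many edges of $K_H$.
This does little harm, because it is enough to cut three particular edges.
These three depend on $G^*$ and are unknown to the algorithm, which is why it targets the entire clique.

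\begin{restatable}{lemma}{threeedges}
\label{lem:three-edges}
Let $K$ be a $1/2$-clique separator of a chain component $H$.
There is a set $W \subseteq E(K)$ with $|W| \leq 3$, determined by $G^*$, $H$ and $K$, with the following property.
After any further interventions that cut every edge of $W$, each chain component $L \subseteq H$ with $|L| > |H|/2$ contains exactly one vertex of $K$.
\end{restatable}

Suppose that such a large component $L$ remains, and let $u$ be its vertex in $K$.
Every branch of $L$ at $u$ avoids $K$ and is therefore small, so only the component of $u$ still has to shrink.
The algorithm of \cite{CSU24} repeatedly halves the number of \emph{neighbors} of $u$ in each branch.
We instead choose a clique of neighbors that is balanced with respect to the \emph{whole} branch.

\begin{restatable}{lemma}{rooted}
\label{lem:rooted}
Let $J$ be a connected chordal graph on $B \cup \{u\}$, where $B \neq \emptyset$ and $u \notin B$.
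One can find in polynomial time a nonempty clique $Z \subseteq B \cap N(u)$ such that every connected component of $J[B \setminus Z]$ that contains a neighbor of $u$ has at most $|B|/2$ vertices.
\end{restatable}

The cliques $Z_B$ form a fan in $L$.
In each branch, one spoke of this fan is enough to make progress.

\begin{restatable}{lemma}{spoke}
\label{lem:spoke}
Let $B$ be a branch of a chain component $L$ at $u$, let $Z$ be the clique given by \cref{lem:rooted} for $L[B \cup \{u\}]$ and $u$, and let $z$ be the source of $G^*[Z]$.
After any further interventions that cut $uz$, the chain component $L'$ containing $u$ satisfies the following.
\begin{enumerate}[(a)]
\item If $z \to u$ in $G^*$, then $|L'| \leq |B|$.
\item If $u \to z$ in $G^*$, then $|L' \cap B| \leq |B|/2$.
\end{enumerate}
\end{restatable}

A phase can fail on some components, and it can succeed on only some branches of a component.
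We account for both effects with the potential
\[
\Phi = \sum_{\text{chain components } H} \binom{|H|}{2}.
\]
It is a nonnegative integer, and it vanishes exactly when all edges are oriented.

\begin{restatable}{lemma}{progress}
\label{lem:progress}
Run \textsc{CliqueFanSearch} with an $\eps$-cutter.
Conditioned on the history before a phase, the potentials $\Phi$ before and $\Phi'$ after the phase satisfy $\E\, \Phi' \leq (1/2 + 2\eps)\, \Phi$.
If $\eps = 0$, there are at most $\lceil \log_2 n \rceil$ phases.
\end{restatable}

These four lemmas are proved in \cref{sec:app-proofs}.
Together with \cref{thm:cheap}, they give our main result.

\mainthm*

\begin{proof}
When the cutter is called on $T_1$, this set consists of the edges of at most one clique in each current chain component.
When it is called on $T_2$, this set consists of the spokes of at most one fan in each current chain component.
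By \cref{thm:cheap}, $\lambda(T_1) + \lambda(T_2) \leq 26\, \lmax(G^*)$ in every phase.
By \cref{lem:sample}, a phase therefore costs at most $78\, \lmax(G^*)$ in expectation given the history before it, and never more than $48 \cdot 26\, \lmax(G^*)$.

Let $R$ be the number of phases, and let $\Phi_t$ be the potential after $t$ phases, taken to be $0$ after termination.
\cref{lem:progress} with $\eps = 1/8$ gives
\begin{equation}
\label{eq:tail}
\Pr[R > t] = \Pr[\Phi_t \geq 1] \leq \E\, \Phi_t \leq \binom{n}{2} \Big( \frac34 \Big)^t .
\end{equation}
With $t_0 = \lceil \log_{4/3} \binom{n}{2} \rceil$, it follows that
\begin{equation}
\label{eq:phases}
\E R = \sum_{t \geq 0} \Pr[R > t] \leq t_0 + 4 \leq 7 \ln n + 3 .
\end{equation}
Whether a phase takes place is determined by the history before it, so the expected total cost is at most $78\, \lmax(G^*) \cdot \E R$.

By \eqref{eq:tail}, $R \leq \lceil \log_{4/3}(n^2/\delta) \rceil$ with probability at least $1 - \delta$.
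Each phase has two rounds and always costs $\cO(\lmax(G^*))$, which proves the second claim.

Finally, a phase computes separators, solves two linear programs and updates the interventional essential graph twice, all in polynomial time.
The algorithm stops with probability one, and only when this graph equals $G^*$.
\end{proof}

\paragraph{Remark (What if the cutting probabilities are only estimated?)}
Suppose we know only numbers $\hat{c}_i(e)$ with $c_i(e)/\kappa \leq \hat{c}_i(e) \leq c_i(e)$.
An optimal solution of \eqref{eq:VLP} for $\hat{c}$ is feasible for $c$ and costs at most $\kappa\, \lambda(T)$.
Running \textsc{SampleViaLP} with $\hat{c}$ therefore preserves \cref{thm:main}, with the cost bounds multiplied by $\kappa$.

\section{On-target interventions}
\label{sec:on-target}

\cref{lem:progress} applies to any cutter, so we can use cutters designed for the model of \cite{CS23}.

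\ontarget*

\begin{proof}
We may assume that $\cE(G^*)$ has an unoriented edge.
Then verification needs at least one intervention, so $\beta \leq \OPT_b$.

Define $\lambda$ using an auxiliary system of $n$ actions, in which action $v$ intervenes on exactly $\{v\}$ and costs $w_v = \gamma_v + \beta/b$.
For these actions, \eqref{eq:VLP} is the fractional vertex cover program of $T$.
If $\cI$ verifies $G$, then the union of its members is a vertex cover of $C(G)$ by \cref{thm:covered}.
A set $S$ with $|S| \leq b$ has true cost at least $\sum_{v \in S} w_v$.
Hence $\lmax(G^*) \leq \OPT_b$.
By \cref{thm:cheap}, every set $T$ passed to the cutter has $\lambda(T) \leq 24\, \OPT_b$.

Given $T$, solve \eqref{eq:VLP} and let $U = \{v : x_v \geq 1/2\}$.
This is a vertex cover of $T$ with $\sum_{v \in U} w_v \leq 2\lambda(T)$.
Split $U$ into $\lceil |U|/b \rceil$ groups of size at most $b$.
A \emph{sweep} performs one intervention on a subset of each group, and it costs at most
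\[
\sum_{v \in U} \gamma_v + \beta \lceil |U|/b \rceil \;\leq\; 2\lambda(T) + \beta \;\leq\; 49\, \OPT_b .
\]

For the deterministic algorithm we use the standard binary separating system.
Label the vertices within each group by distinct nonzero binary strings of length $\lceil \log_2(b+1) \rceil$.
Make one sweep for each bit position, using in each group the vertices whose label has a $1$ in that position.
This cuts every edge with an endpoint in $U$, so it is a $0$-cutter.
By \cref{lem:progress}, there are at most $\lceil \log_2 n \rceil$ phases.

For the randomized algorithm, make three sweeps with independent uniformly random subsets.
A uniformly random subset of a group cuts any given edge with an endpoint in that group with probability $1/2$.
This is therefore a $1/8$-cutter, and \eqref{eq:phases} bounds the expected number of phases.
\end{proof}

\section{Conclusion and discussion}
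\label{sec:conclusion}

The optimal competitive ratio for off-target search against $\numax(G^*)$ is $\Theta(\log n)$.
This is the same order as for noiseless atomic interventions of unit cost.
Thus arbitrary costs, restricted actions and random outcomes together change the worst-case ratio by only a constant factor.
Our results are theoretical, and we have not evaluated the algorithm experimentally.

\textbf{Open directions.}
For $b > 1$, our deterministic bound in \cref{thm:on-target} has an extra factor $\log(b+1)$, and we do not know whether it is needed.
The best constant in \cref{thm:cheap}(a) is also unknown.
Like \cite{CSU24}, we assume that realized targets are observed and that orientations are inferred without error.
It remains open whether a logarithmic ratio is possible when these assumptions are relaxed.

\appendix

\section{Augmenting the preliminaries}
\label{sec:app-prelims}

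We use two classical facts about chordal graphs.
A vertex is \emph{simplicial} if its neighbors form a clique.
First, a chordal graph is either complete or has two nonadjacent simplicial vertices \cite{Dir61}.
Second, a connected chordal graph has a \emph{clique tree}, computable in polynomial time \cite{BP93}.
This is a tree whose nodes are the maximal cliques, such that the nodes containing any given vertex form a subtree.

\basicfacts*

\begin{proof}
Order the chain components as in \cref{thm:HB}(i).
An arc of $G^*$ either stays within a component or points to a later one, which gives (a).

For (b), let $a \notin H$ be a parent of $b \in H$, and let $c$ be a neighbor of $b$ in $H$.
By \cref{thm:HB}(ii), $a$ and $c$ are adjacent.
The component of $a$ precedes $H$, so $a \to c$.
Since $H$ is connected, (b) follows.

For (c), the arcs of a v-structure are shared by all DAGs in $[G^*]$.
They are therefore oriented in $\cE_\cI(G^*)$ and cannot lie within a chain component.
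\end{proof}

\realize*

\begin{proof}
Call a vertex ordering \emph{perfect} if the earlier neighbors of each vertex form a clique.
Orienting all edges forward along a perfect ordering creates neither a directed cycle nor a v-structure.

Any ordered clique $Q$ of a chordal graph is the beginning of some perfect ordering.
This is clear if $Q$ is the whole graph.
Otherwise, by the first fact above, there is a simplicial vertex outside $Q$.
Place it last and apply induction to the rest of the graph.

Now consider a chain component $H$ with a fan centered at $u$.
For each branch $B$, let $z_1, \ldots, z_p$ be the order of $Z_B$ in $P$, and take a perfect ordering of $H[B \cup \{u\}]$ that begins with $u, z_1, \ldots, z_p$.
List $u$ first, and then the branches one after another in these orders.
No edge joins two branches, so this is a perfect ordering of $H$.
In the forward orientation, $u$ has no parent in $H$, and the parents of $z_j$ in $H$ are exactly $u, z_1, \ldots, z_{j-1}$.

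Orient every component that has a fan in this way, and every other component along any perfect ordering.
By \cref{thm:HB}(iii), the result is a DAG $G \in [G^*]$.
Arcs between components are the same in $G$ and $G^*$.
By \cref{lem:basic}(b), all vertices of $H$ therefore have the same parents outside $H$ in $G$.
Hence the arcs $u \to z_1$ and $z_{j-1} \to z_j$ are covered in $G$.
\end{proof}

\section{Deferred proofs}
\label{sec:app-proofs}

In this section, arcs, parents, ancestors and descendants refer to $G^*$.

\threeedges*

\begin{proof}
List $K$ as $q_1, \ldots, q_p$ so that $q_i \to q_j$ whenever $i < j$.
For $v \in H$, the ancestors of $v$ in $K$ form a prefix of this list.
Let $t(v) \in \{0, \ldots, p\}$ be its length.
Choose an integer median $m$ of these values, so that at most $|H|/2$ vertices have $t(v) < m$ and at most $|H|/2$ have $t(v) > m$.
Define
\[
W = \{ q_j q_{j+1} \;:\; 1 \leq j < p, \ |j - m| \leq 1 \}.
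\]

Suppose that every edge of $W$ has been cut, and that $L \subseteq H$ is a resulting chain component with $|L| > |H|/2$.
Since $L$ is connected and $K$ is a $1/2$-clique separator, $L$ meets $K$.
By \cref{lem:basic}(a), $L \cap K = \{q_r, q_{r+1}, \ldots, q_s\}$ for some $r \leq s$.

Every $v \in L$ satisfies $r - 1 \leq t(v) \leq s$.
The lower bound is trivial for $r = 1$.
For $r > 1$, the vertex $q_{r-1} \notin L$ is a parent of $q_r$, and hence of $v$ by \cref{lem:basic}(b).
For the upper bound, $t(v) > s$ would give a directed path from $q_s$ through $q_{s+1} \notin L$ to $v$, contrary to \cref{lem:basic}(a).

As $|L| > |H|/2$, the choice of $m$ now forces $r - 1 \leq m \leq s$.
If $r < s$, then some $j \in \{r, \ldots, s-1\}$ has $|j - m| \leq 1$.
The edge $q_j q_{j+1}$ then belongs to $W$ and has both endpoints in $L$, although it has been cut.
This is impossible, so $r = s$.
\end{proof}

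\rooted*

\begin{proof}
Take a clique tree $\cT$ of $J$, and let $\cT_u$ be the subtree of nodes containing $u$.
For adjacent nodes $Q, Q'$ of $\cT$, let $X(Q,Q')$ be the set of vertices that occur only in nodes on the $Q'$ side of the tree edge $QQ'$.
If $QQ'$ is an edge of $\cT_u$, then $X(Q,Q')$ and $X(Q',Q)$ are disjoint subsets of $B$.

Direct an edge $QQ'$ of $\cT_u$ from $Q$ to $Q'$ if $|X(Q,Q')| > |B|/2$.
Each edge receives at most one direction, and $\cT_u$ has more nodes than edges.
Hence some node $Q$ of $\cT_u$ has no outgoing edge.
Set $Z = Q \setminus \{u\}$.
This is a clique of neighbors of $u$.
It is nonempty because $Q$ is a maximal clique and $u$ has a neighbor.

Let $D$ be a connected component of $J[B \setminus Z] = J - Q$ that contains a neighbor $v$ of $u$.
Since $D$ is connected and disjoint from $Q$, the nodes meeting $D$ form a subtree of $\cT$ that avoids $Q$.
Thus $D \subseteq X(Q,Q')$ for some neighbor $Q'$ of $Q$ in $\cT$.
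A node containing both $u$ and $v$ lies on the $Q'$ side.
Since $Q$ also contains $u$, so does $Q'$.
Therefore $QQ'$ is an edge of $\cT_u$, and the choice of $Q$ gives $|D| \leq |X(Q,Q')| \leq |B|/2$.
All steps of the construction take polynomial time.
\end{proof}

\spoke*

\begin{proof}
We have $L' \subseteq L$, and $z \notin L'$ because $uz$ has been cut.

(a) By \cref{lem:basic}(b), $z$ is a parent of every vertex of $L'$.
All neighbors of $z$ in $L$ belong to $(B \setminus \{z\}) \cup \{u\}$, so $|L'| \leq |B|$.

(b) No descendant of $z$ lies in $L'$.
Otherwise a directed path from $u$ through $z$ would end in $L'$, contrary to \cref{lem:basic}(a).
Every vertex of $Z$ is a descendant of $z$, so no vertex of $Z$ is an ancestor of a vertex of $L'$.

Take $v, v' \in L' \cap B$, possibly equal, and a shortest path between them in the connected graph $L[B]$.
This path is induced.
By \cref{lem:basic}(c) for $L$, none of its inner vertices has both of its path edges pointing toward it.
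Consequently every vertex of the path is an ancestor of $v$ or of $v'$, and the path avoids $Z$.
It follows that $L' \cap B$ lies in a single connected component $D$ of $L[B \setminus Z]$.

If $L' \cap B$ is empty, there is nothing to prove.
Otherwise it contains a neighbor of $u$, because $L'$ is connected, contains $u$, and can enter the branch $B$ only from $u$.
\cref{lem:rooted} then gives $|L' \cap B| \leq |D| \leq |B|/2$.
\end{proof}

\progress*

\begin{proof}
Condition on the history before the phase.
Fix $H \in \mathcal{H}$ and let $h = |H|$.
Call the chain components contained in $H$ at the end of the phase its \emph{pieces}.
Let $s$ be the size of the largest piece, and define
\[
X = \max\Big\{ 0,\ s - \frac{h+1}{2} \Big\}, \qquad \text{so that} \quad 0 \leq X \leq \frac{h-1}{2} \quad \text{and} \quad s - 1 \leq \frac{h-1}{2} + X .
\]
We show that $\E X \leq 2\eps(h-1)$.

\paragraph{The first call.}
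The set $W \subseteq E(K_H)$ from \cref{lem:three-edges} is fixed before the first call.
With probability at most $3\eps$, that call misses an edge of $W$.
This event contributes at most $3\eps (h-1)/2$ to $\E X$.

Now condition on any outcome of the first call in which all of $W$ is cut.
If no chain component in $H$ has more than $h/2$ vertices, then $X = 0$.
Otherwise there is exactly one such component $L$.
By \cref{lem:three-edges}, $L \cap K_H$ is a single vertex $u$, so the algorithm builds a fan in $L$ with center $u$.

Each branch $B$ of $L$ at $u$ is connected and avoids $K_H$, so $|B| \leq h/2$.
Let $L'$ be the piece containing $u$.
Every other piece lies in a branch or in $H \setminus L$, and so has at most $h/2$ vertices.
Hence $X = \max\{0, |L'| - (h+1)/2\}$.

\paragraph{The second call.}
Let $z_B$ be the source of $G^*[Z_B]$.
The edges $uz_B$ belong to $T_2$ and are fixed before the second call.
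Say that $B$ is \emph{missed} if that call does not cut $uz_B$.
Each branch is missed with conditional probability at most $\eps$.
There are two cases.
\begin{itemize}
\item Some branch $B$ has $z_B \to u$.
Unless this branch is missed, \cref{lem:spoke}(a) gives $|L'| \leq |B| \leq h/2$, and so $X = 0$.
The conditional expectation of $X$ is thus at most $\eps (h-1)/2$.
\item Every branch $B$ has $u \to z_B$.
By \cref{lem:spoke}(b) and $\sum_B |B| \leq h - 1$,
\[
|L'| \;=\; 1 + \sum_B |L' \cap B| \;\leq\; \frac{h+1}{2} + \sum_{B \text{ missed}} \frac{|B|}{2}.
\]
By linearity, the conditional expectation of $X$ is again at most $\eps (h-1)/2$.
\end{itemize}
Adding the contributions of the two calls gives $\E X \leq 2\eps(h-1)$.

\paragraph{The potential.}
The pieces $P$ partition $H$, so
\[
\E \sum_{P} \binom{|P|}{2}
\;\leq\; \frac{h}{2}\, \E[s-1]
\;\leq\; \frac{h}{2} \Big( \frac{h-1}{2} + 2\eps(h-1) \Big)
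\;=\; \Big( \frac12 + 2\eps \Big) \binom{h}{2}.
\]
Summing over $H \in \mathcal{H}$ proves the first claim.

If $\eps = 0$, then $X = 0$, so $s - 1 \leq (h-1)/2$ for every $H$ in every phase.
After $t$ phases, every chain component has at most $1 + (n-1)/2^t$ vertices.
This is less than $2$ for $t = \lceil \log_2 n \rceil$.
\end{proof}

\end{document}
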